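# Exponential Worst-Case Search Time of Simulated Annealing with Bounded Responsive Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained simulated annealing (CSA), due to Wah and Wang, adjusts Lagrange multipliers during the search. We show that such adjustment can make the first visit to the optimum take time exponential in the *number of points* of the search space. This happens on one-variable problems with bounded data and nearest-neighbor moves, which a static penalty solves in quadratic time. The bound holds for every bounded multiplier rule that, on average, answers a larger sustained violation with a larger multiplier. The rule may have arbitrary memory, and the schedule may be any non-increasing one in a fixed compact range of positive temperatures. At a fixed temperature we classify the finite Markov rules whose updates are irreducible or frozen: those of simulated-tempering form take quadratic time, and all others take exponential time in the worst case. For CSA with unit multiplier steps, one family of problems defeats all non-increasing schedules with bounded initial temperature. We also show that the cooling constant of Wah and Wang cannot be reduced by a factor of more than six, even when the range of the Lagrangian function equals its largest one-step change.

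## 1 Problem Definition

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\qquad x\in X,$$

where $X$ is finite and $h(x)\in[0,\infty)^m$ lists the violations of $m$ constraints. Its Lagrangian function is

$$L(x,\lambda)=f(x)+\lambda\cdot h(x),\qquad \lambda\in[0,\gamma]^m .$$

**Definition 1.** *A* line problem *has an interval of integers as $X$, and the neighbors of $x$ are $x\pm1$. The* data *of $x$ are the pair $(f(x),h(x))$.*

**Definition 2.** *A* pattern *is a list $w=(w_0,\dots,w_{d-1})$ of non-negative data. It defines the line problem $Q_N(w)$ on $\{-N,\dots,N\}$, in which the point $0$ has data $(-1,0)$ and each $x\ne0$ has data $w_{|x|\bmod d}$.*

The point $0$ is the only constrained global minimum of $Q_N(w)$, and it minimizes $L(\cdot,\lambda)$ for every $\lambda$. The range of $L$ does not grow with $N$, so these problems have no deep local minima.

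Throughout, a *schedule* is a deterministic non-increasing sequence of positive temperatures $T_k$. Let $\tau$ be the first time at which the search visits a constrained global minimum. Then $P(\tau\le t)$ is the *reachability probability* of [14].

**Definition 3.** *A pattern $w$* repels *an algorithm, for a class of schedules, if there are $C,\theta>0$ such that on $Q_N(w)$*

$$P(\tau\le t)\le C\,t\,e^{-\theta|x_0|}\tag{1}$$

*for all $N$, all $t\ge1$, all starting states and all schedules in the class.*

A repelled algorithm started at $x_0=N$ needs $e^{\Omega(|X|)}$ iterations, while exhaustive search needs $|X|$ evaluations. Recording the best point visited does not help. The exponential order is the worst possible at a constant temperature, because the algorithms below walk straight to $0$ with probability $e^{-O(N)}$.

Section 2 reviews earlier work, and Section 3 defines the algorithms. Section 4 proves the general lower bound and the classification. Section 5 gives a stronger bound for CSA and applies it to reachability, cooling constants and binary variables.

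## 2 Previous Work

### 2.1 Penalty Formulations

With a static penalty, the search is ordinary simulated annealing on a fixed energy. Hajek [6] proved that the schedule $c/\ln(k+1)$ gives convergence in probability exactly when $c$ is at least the depth of the deepest non-global local minimum. This depth is at most the range of the energy.

Exponential time lower bounds are known for matchings [10] and independent sets [3], among other problems. They concern a fixed energy on an exponentially large search space. A fixed bounded energy cannot produce (1), as Theorem 2(a) shows.

### 2.2 Lagrangian Formulations

Wah and Wang [14] introduced CSA to avoid the rugged terrain caused by large static penalties. Let $N_L$ be the largest number of transitions needed to reach a global minimum with maximal multipliers, and let $\Delta_L$ be twice the largest one-step change of $L$. Their Theorem 2 gives strong ergodicity when cooling proceeds in stages of $N_L$ iterations and stage $j$ has temperature at least

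$$N_L\Delta_L/\ln(j+1).\tag{2}$$

They also state an asymptotic convergence theorem, which we do not use, and conclude that CSA has a higher reachability probability than random restarts.

Later work develops the convergence analysis [13] and the choice of schedule [12]. Trouvé [11] gives convergence exponents for a fixed non-reversible chain. We know of no earlier result showing that multiplier updates can cost time exponential in $|X|$, or identifying the updates that do so.

### 2.3 Ratchets

Our examples are ratchets. It is well known in physics that a periodic potential driven out of equilibrium can produce a steady drift [9]. Related slowdowns occur for walks with an internal state in random environments [1, 2]. We borrow this mechanism, together with the exponential supermartingales of drift analysis [5]. Our contribution is to show that responding to violations is enough to create a ratchet, to identify the Markov rules that escape, and to control CSA at all temperatures.

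## 3 Annealing with a Multiplier Rule

Fix $0<p<1/2$. Figure 1 shows the procedure on a line problem.

```
1. for k = 0, 1, 2, ... do
2.     the multiplier rule chooses λ_k in [0,γ]^m;
3.     try x' = x_k + 1 or x' = x_k − 1, each with probability p;
       with probability 1 − 2p make no trial;
4.     if x' is in X, move to it with probability
       min{1, exp(−(L(x',λ_k) − L(x_k,λ_k))/T_k)};
5. end_for
```

**Fig. 1.** Annealing with a multiplier rule.

Line 2 may use any randomized function of the problem, the schedule and the past. The *history at time $k$* includes $x_k$ and $\lambda_k$.

A *Markov rule* has a finite set $\Lambda\subset[0,\gamma]^m$ and stochastic matrices $K_h$ on $\Lambda$, which may depend on the temperature. After an iteration without a trial, it draws $\lambda_{k+1}$ from $K_{h(x_k)}(\lambda_k,\cdot)$. After other iterations it keeps $\lambda_k$.

By *CSA* we mean the algorithm of [14] with one constraint and unit multiplier steps, as in its Example 1. It is the Markov rule on $\Lambda=\{0,\dots,\gamma\}$, for an integer $\gamma\ge1$, defined as follows. When $h(x)>0$, an iteration raises $\lambda$ by one with probability $q$ and lowers it by one with probability $qe^{-h(x)/T}$, whenever the result lies in $\Lambda$. When $h(x)=0$, the multiplier is frozen. Here $q>0$ and $2p+2q\le1$.

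A *held run* of length $M$ continues a history at time $k$ for $M$ iterations, with every trial in $x$ rejected. It shows how the rule reacts to a sustained violation.

**Definition 4.** *Let $a\neq b$ be violation vectors. A rule is* responsive *to $(a,b)$ on a temperature range if the range is covered by finitely many intervals $I$, each having an integer $M$ and numbers $\mu_a<\mu_b$ with the following property. On every problem and after every history, a held run of length $M$ with temperatures in $I$ satisfies*

$$\frac1M\sum_{j=0}^{M-1}E\big[\lambda_{k+j}\cdot(b-a)\big]\ \begin{cases}\le\mu_a&\text{if }h(x_k)=a,\\ \ge\mu_b&\text{if }h(x_k)=b.\end{cases}$$

**Example 1.** CSA is responsive to any $0<a<b$ on every compact range of positive temperatures. In a held run at temperature $T$, its multiplier is an irreducible chain with stationary law proportional to $e^{\lambda h/T}$. The mean of this law increases strictly with $h$, so a large $M$ works at $T$. By continuity the same $M$ works near $T$, and compactness gives a finite cover.

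A rule that raises a capped multiplier by one at infeasible points and lowers it by one at feasible points is responsive to $(0,1)$. So are multiplicative updates in the spirit of [4], when kept between a positive floor and a larger cap. ∎

We now reduce (1) to estimates within single temperature intervals. We write all arguments for $x>0$; those for $x<0$ are their mirror images.

Call an interval $I$ *blocking* for a pattern if there are $C,\theta>0$ with the following property. For every $N$, schedule and history at time $k$, and every integer $1\le D<x_k<N$, the search has probability at most $Ce^{-\theta D}$ of reaching $x_k-D$ while avoiding $N$ and using only temperatures in $I$.

**Lemma 1.** *If finitely many blocking intervals cover a temperature range, then the pattern repels the algorithm for all schedules in that range.*

*Proof.* We may take the intervals to be disjoint. Let there be $J$ of them. By enlarging $C$ we may assume $x_0\ge3$.

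Suppose $\tau\le t$. Follow the path from just after its last visit to $N$ before $\tau$, or from time $0$ if there is no such visit, until it reaches $1$. It falls by at least $x_0-2$. The monotone schedule cuts this path into at most $J$ stretches, each using one interval. One stretch therefore falls by at least $\lceil(x_0-2)/J\rceil$. A union bound over its at most $t$ possible starting times gives (1). ∎

## 4 Lower Bounds for General Multiplier Rules

**Theorem 1.** *Let a rule with multipliers in $[0,\gamma]^m$ be responsive to $(a,b)$ on $[T_{\min},T_{\max}]\subset(0,\infty)$. For every sufficiently large constant $F$, the pattern*

$$(0,a),\ (F,b),\ (0,b),\ (F,a)$$

*repels the algorithm for all schedules in this range.*

Call the points with $f=0$ *wells* and those with $f=F$ *barriers*. In a well of violation $a$, the right barrier is higher than the left one by $\lambda\cdot(b-a)$. In a well of violation $b$, it is lower by $\lambda\cdot(b-a)$. The two effects cancel for a static multiplier. For a responsive rule the second is larger.

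We prove this in a form that also yields the classification. For a held run of length $M$ at a point of violation $h$, put

$$Z(y)=\frac1M\sum_{j=0}^{M-1}E\,e^{\lambda_{k+j}\cdot(h-y)/T_k}.$$

**Lemma 2.** *Let $I\subset[T_{\min},T_{\max}]$ be an interval and let $a,b,y,y'$ be violation vectors with $a\ne b$. Suppose there are $M$ and $\omega_a,\omega_b>0$ with $\omega_a\omega_b>1$ such that every held run of length $M$ with temperatures in $I$, on every problem, satisfies*

$$Z(y)\ge\omega_aZ(y')\ \text{ if }h=a,\qquad Z(y')\ge\omega_bZ(y)\ \text{ if }h=b.$$

*Then, for all large $F$, the interval $I$ is a finite union of blocking intervals for the pattern $(0,a),(F,y),(0,b),(F,y')$.*

*Proof.* Choose $\delta\in(0,1)$ so that the numbers $\omega_h'=(1-\delta)e^{-2\delta}\omega_h$ still satisfy $\omega_a'\omega_b'>1$. Let $R$ bound $|\lambda\cdot(u-v)|$ for $\lambda\in[0,\gamma]^m$ and $u,v\in\{a,b,y,y'\}$. Take any $F>R$ with

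$$e^{-(F-R)/T_{\max}}\le\delta/M.$$

Split $I$ into finitely many pieces on each of which $(F+R)/T$ varies by at most $\delta$, and fix one piece.

Divide each stay in a well into windows of $M$ iterations, ending a window early if the search moves. Consider a window starting at time $k$ whose $M$ scheduled temperatures lie in the piece. We can generate it by first sampling the held run and then tossing the acceptance coins. The true run follows the held run until the first acceptance. Given the held run, the probability of no acceptance before any given iteration of the window is at least $1-\delta$.

Let $y_+$ and $y_-$ be the violations of the right and left barriers. Each multiplier is chosen before the corresponding trial, so the probabilities of leaving to the right and to the left satisfy

$$P_+\ge(1-\delta)e^{-\delta}\,pMe^{-F/T_k}Z(y_+),\qquad P_-\le e^{\delta}\,pMe^{-F/T_k}Z(y_-).$$

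Hence $P_+\ge\omega_h'P_-$ in a well of violation $h$. On a barrier both moves are downhill for every multiplier, so each has probability $p$.

Set $d_0=1$. Put $d_x=d_{x-1}/\omega_h'$ if $x$ is a well of violation $h$, and $d_x=d_{x-1}$ if $x$ is a barrier, continuing the pattern beyond $N$. The function

$$U(x)=\sum_{i\ge x}d_i$$

lies within constant factors of $(\omega_a'\omega_b')^{-x/4}$. Its expected change over a window is $-P_+d_x+P_-d_{x-1}\le0$, and its expected change over an iteration on a barrier is $0$. Observed at these times, $U$ is thus a non-negative supermartingale. We stop it at $1$, at $N$, or when fewer than $M$ iterations remain in the piece.

The last $M$ iterations in the piece move the search by at most $M$. For $D>M$, the maximal inequality therefore bounds the probability of falling from $x$ to $x-D$ by

$$U(x)/U(x-D+M)\le C(\omega_a'\omega_b')^{-D/4}.$$

Enlarging $C$ covers $D\le M$. ∎

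*Proof of Theorem 1.* Take $y=b$ and $y'=a$, and consider an interval from Definition 4. If $h=a$, then $Z(a)=1$, and Jensen's inequality gives $Z(b)\ge e^{-\mu_a/T_k}$. If $h=b$, then likewise $Z(b)=1$ and $Z(a)\ge e^{\mu_b/T_k}$.

Since $\mu_a<\mu_b$, we can cut the interval into finitely many parts on each of which

$$\inf_T e^{-\mu_a/T}\cdot\inf_T e^{\mu_b/T}>1.$$

Apply Lemma 2 to each part with a common large $F$, and then apply Lemma 1. ∎

For Markov rules we can say exactly when the slowdown is avoided.

**Theorem 2.** *Fix a constant temperature $T$ and a Markov rule in which each $K_h$ is irreducible or the identity. Say that the rule has* tempering form *if there is a positive function $\phi$ on $\Lambda$ such that, for every $h$, the measure $\phi(\lambda)e^{-\lambda\cdot h/T}$ is invariant for $K_h$.*

*(a) If the rule has tempering form, then $E\tau\le C|X|^2/p$ from every start on every feasible line problem. The constant $C$ depends only on $\phi$, $\Lambda$, $T$ and a bound on the data.*

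*(b) Otherwise, some pattern of length four repels the algorithm.*

*Proof.* (a) The measure $\pi(x,\lambda)=\phi(\lambda)e^{-L(x,\lambda)/T}$ is invariant under both kinds of moves, and hence under the transition matrix $P$. Its values lie between two positive constants.

Let $H(z)=E_z\tau$, which is finite, and let $H^*=\max_z H(z)$. We have $H=0$ at optimal points and $H-PH=1$ elsewhere. By invariance,

$$\frac12\sum_{z,z'}\pi(z)P(z,z')\big(H(z)-H(z')\big)^2=\sum_z\pi(z)H(z)(H-PH)(z)\le C_1|X|H^*.$$

Join a state attaining $H^*$ to an optimal point by fewer than $|X|$ moves in $x$. Each of them has $\pi(z)P(z,z')\ge c_1p$ for a constant $c_1>0$. By the Cauchy–Schwarz inequality, the left side is at least $c_1p(H^*)^2/(2|X|)$. This proves (a).

(b) For irreducible $K_h$, let $\nu_h$ be its stationary law, and put

$$Z_h(y)=\sum_{\lambda\in\Lambda}\nu_h(\lambda)e^{\lambda\cdot h/T}e^{-\lambda\cdot y/T}.$$

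Suppose that $Z_a/Z_b$ were constant on $[0,\infty)^m$ whenever $K_a$ and $K_b$ are irreducible. The functions $y\mapsto e^{-\lambda\cdot y/T}$ are linearly independent. All the vectors $(\nu_h(\lambda)e^{\lambda\cdot h/T})_\lambda$ would therefore be proportional to one positive vector $\phi$. Since the identity preserves every measure, the rule would have tempering form.

Hence there are $a,b,y,y'$ with

$$\frac{Z_a(y)}{Z_a(y')}\cdot\frac{Z_b(y')}{Z_b(y)}>1.$$

In a held run the multiplier has transition matrix $2p\,\mathrm{Id}+(1-2p)K_h$. For $h\in\{a,b\}$, the averages $Z(y)$ and $Z(y')$ thus tend to $Z_h(y)$ and $Z_h(y')$ as $M\to\infty$, uniformly in the starting multiplier. Lemma 2 applies with $I=\{T\}$, and Lemma 1 finishes the proof. ∎

Case (a) is simulated tempering [8] applied to the penalty weight, and it includes static penalties. With one constraint, a larger violation shifts the stationary multiplier of such a rule *downward*. CSA is designed to do the opposite.

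## 5 Lower Bounds for CSA

In Theorem 1 the barrier height depends on the temperature range, and the temperature cannot approach zero. For CSA we remove both restrictions.

### 5.1 One Pattern for All Temperatures

For $b>2$, let $w^b$ be the pattern

$$\mathsf A=(0,1),\qquad \mathsf B=(0,b),\qquad \mathsf C=(\gamma b,0).$$

**Theorem 3.** *For all $\gamma\ge1$, $b>2$, admissible $p,q$, and $T_{\max}<\infty$, the pattern $w^b$ repels CSA for all schedules in $(0,T_{\max}]$. The same bound holds if the probabilities of all moves out of each state are multiplied by a positive factor depending on that state, provided their sum remains at most one.*

With $p=q$, the last sentence covers the uniform generation probability of [14, Eq. (12)]. The initial temperature prescribed in [14] is at most $\gamma b+1$ on these problems, so it is covered as well.

Write $\varepsilon=e^{-1/T}$. Table 1 lists the transition probabilities.

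**Table 1.** CSA on the pattern $w^b$. Moves that leave $\Lambda$ are omitted.

| State | left | right | $\lambda+1$ | $\lambda-1$ |
|---|---|---|---|---|
| $(\mathsf A,\lambda)$ | $p\varepsilon^{\gamma b-\lambda}$ | $p\varepsilon^{(b-1)\lambda}$ | $q$ | $q\varepsilon$ |
| $(\mathsf B,\lambda)$ | $p$ | $p\varepsilon^{b(\gamma-\lambda)}$ | $q$ | $q\varepsilon^b$ |
| $(\mathsf C,\lambda)$ | $p$ | $p$ | $0$ | $0$ |

The *drift* of a function is its expected change in one iteration. Both lemmas below rest on functions of non-positive drift. The factors allowed in Theorem 3 preserve the sign of a drift, so we may work with Table 1.

**Lemma 3.** *Every $T>0$ has a blocking neighborhood.*

*Proof.* Reduce $x$ modulo $3$. The resulting chain is irreducible; let $\pi_{\mathsf A}(\lambda),\pi_{\mathsf B}(\lambda),\pi_{\mathsf C}(\lambda)$ be its stationary probabilities. We first show that it circulates to the right. Put

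$$s_\lambda=\pi_{\mathsf A}(\lambda)\varepsilon^{-\lambda}-\pi_{\mathsf B}(\lambda)\varepsilon^{-b\lambda}.$$

At level $\lambda$, the net flow directly from $\mathsf A$ to $\mathsf B$ is $p\varepsilon^{b\lambda}s_\lambda$. Balance at $(\mathsf C,\lambda)$ gives

$$2\pi_{\mathsf C}(\lambda)=\pi_{\mathsf A}(\lambda)\varepsilon^{\gamma b-\lambda}+\pi_{\mathsf B}(\lambda)\varepsilon^{b(\gamma-\lambda)},$$

so the net flow from $\mathsf A$ to $\mathsf B$ by way of $\mathsf C$ is $p\varepsilon^{\gamma b}s_\lambda/2$.

Let $j_\lambda$ be the sum of these two flows, which has the sign of $s_\lambda$. Let $J_\lambda=j_0+\dots+j_\lambda$, so that $J_{-1}=J_\gamma=0$. For $0\le\lambda<\gamma$, balance for the $\mathsf A$-states, and for the $\mathsf B$-states, of level at most $\lambda$ gives

$$J_\lambda=q\big(\varepsilon\pi_{\mathsf A}(\lambda+1)-\pi_{\mathsf A}(\lambda)\big)=q\big(\pi_{\mathsf B}(\lambda)-\varepsilon^b\pi_{\mathsf B}(\lambda+1)\big).\tag{3}$$

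We claim that all these $J_\lambda$ are positive. Otherwise, choose $\lambda$ at which $J_\lambda\le0$ is smallest. Then $j_\lambda\le0\le j_{\lambda+1}$, so $s_\lambda\le0\le s_{\lambda+1}$. But (3) and $J_\lambda\le0$ imply

$$s_{\lambda+1}\le\varepsilon^{-2}\pi_{\mathsf A}(\lambda)\varepsilon^{-\lambda}-\varepsilon^{-2b}\pi_{\mathsf B}(\lambda)\varepsilon^{-b\lambda}<\varepsilon^{-2}s_\lambda\le0,$$

a contradiction.

The fraction of $j_\lambda$ carried by the direct edge is $r_\lambda=\varepsilon^{b\lambda}/(\varepsilon^{b\lambda}+\varepsilon^{\gamma b}/2)$, which decreases strictly with $\lambda$. The total net flow on that edge is therefore

$$v=\sum_{\lambda=0}^{\gamma}r_\lambda j_\lambda=\sum_{\lambda=0}^{\gamma-1}(r_\lambda-r_{\lambda+1})J_\lambda>0.$$

By conservation, the same net flow passes from $\mathsf B$ to $\mathsf C$ and from $\mathsf C$ to $\mathsf A$. The stationary mean displacement per iteration is thus $3v$.

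The Poisson equation for the reduced chain now gives a function $\chi(x\bmod3,\lambda)$ such that $x+\chi$ has drift $3v$ in every state. At nearby temperatures the same function has drift at least $v$, and its increments are bounded. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the function $e^{-\theta(x+\chi)}$ has non-positive drift at all these temperatures when $\theta>0$ is small. The maximal inequality shows that they form a blocking interval. ∎

**Lemma 4.** *There is a constant $K=K(p,q,\gamma)$ with the following property. Suppose that*

$$Ke^{-\gamma(b-2)/T_k}\le\rho\le\tfrac12\quad\text{and}\quad 1\le x'<x_k<N.$$

*Then, from time $k$ on, CSA reaches $x'$ before $N$ with probability at most $3\rho^{\lfloor x_k/3\rfloor-\lfloor x'/3\rfloor}$.*

*Proof.* Define

$$\eta_\lambda=\frac{p}{8p+4q}\Big(2+\frac pq\Big)^{\lambda-\gamma},\qquad \delta_\lambda=\frac{p\eta_0}{p+3q}\Big(\frac\varepsilon4\Big)^{\lambda},\qquad K=\frac{4^\gamma p}{2q\delta_0}.$$

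Then $0<\delta_\lambda<\eta_\lambda<1/8$. Let $U=\rho^{\lfloor x/3\rfloor}u$, where

$$u(\mathsf A,\lambda)=1-\delta_\lambda,\qquad u(\mathsf B,\lambda)=1-\eta_\lambda,\qquad u(\mathsf C,\lambda)=\tfrac34.$$

We check that $U$ has non-positive drift at every $T\le T_k$, omitting the common factor $\rho^{\lfloor x/3\rfloor}$.

*At $\mathsf C$.* The drift is at most $p(1+\rho-3/2)\le0$.

*At $\mathsf B$.* Moving left and lowering $\lambda$ together contribute at most $(p+q)\eta_\lambda$. If $\lambda<\gamma$, raising $\lambda$ contributes $-(p+q)\eta_\lambda$, and moving right contributes a negative amount. If $\lambda=\gamma$, moving right contributes $p(\eta_\gamma-1/4)=-(p+q)\eta_\gamma$.

*At $\mathsf A$.* Moving left contributes at most $p\varepsilon^{\gamma(b-1)}/\rho$, and raising $\lambda$ at most $q\delta_\lambda$. If $\lambda\ge1$, lowering $\lambda$ contributes $q(\varepsilon-4)\delta_\lambda\le-3q\delta_\lambda$, and moving right contributes a negative amount. If $\lambda=0$, moving right contributes $p(\delta_0-\eta_0)=-3q\delta_0$. The drift is therefore at most

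$$p\varepsilon^{\gamma(b-1)}/\rho-2q\delta_0(\varepsilon/4)^\gamma,$$

which is non-positive because $\rho\ge K\varepsilon^{\gamma(b-2)}$.

It remains to account for the dependence of $U$ on the temperature. We have $u\ge3/4$ and $|\partial u/\partial\varepsilon|\le1/32$, so $(1+\varepsilon)u$ increases with $\varepsilon$. Cooling can therefore only decrease $(1+\varepsilon)U$, which is thus a supermartingale until $x'$ or $N$ is reached. Since $3/4\le(1+\varepsilon)u\le2$, the maximal inequality gives the bound. ∎

*Proof of Theorem 3.* Lemma 4 with $\rho=1/2$ gives a blocking interval $(0,T']$. By Lemma 3 and compactness, finitely many blocking intervals cover the rest of $(0,T_{\max}]$. Apply Lemma 1. ∎

### 5.2 Consequences

**Corollary 1.** *In the setting of Theorem 3, CSA with a uniformly random starting point has reachability probability $O((\ln t)/N)$ after $t\ge2$ iterations.*

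*Proof.* Average $\min(1,Cte^{-\theta|x_0|})$ over $x_0$. ∎

Independent uniform samples find the optimum with probability $1-o(1)$ within $N^2$ trials. In the same number of iterations, CSA succeeds with probability $O((\ln N)/N)$. The advantage over random restarts asserted in [14] therefore does not hold in general.

Next we consider the schedule (2). A single very tall barrier would also force a cooling constant of order $N_L\Delta_L$, but it would slow a static penalty equally. In the following result the factor $N_L$ is caused by the multiplier updates alone.

**Corollary 2.** *For every $\gamma\ge1$ and $0<\kappa<1/6$, there are arbitrarily large line problems on which $L$ has range $\Delta_L/2$ and CSA is not weakly ergodic when stage $j$ has temperature $\kappa N_L\Delta_L/\ln(j+1)$. On these problems a static penalty converges with temperatures $\Delta_L/(2\ln(k+1))$.*

*Proof.* On $Q_{3n}(w^b)$, both the range of $L$ and its largest one-step change equal $\gamma b+1$. Thus $\Delta_L=2(\gamma b+1)$, and $N_L=3n+\gamma$. The last assertion follows from Hajek's theorem. Choose $b$ and then $n$ so large that

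$$c:=\kappa N_L\Delta_L<\gamma(b-2)(n-1).$$

For large $j$, apply Lemma 4 with $\rho=K(j+1)^{-\gamma(b-2)/c}$. An excursion that leaves $N=3n$ during stage $j$ reaches $1$ before returning with probability at most

$$3K^{n-1}(j+1)^{-\gamma(b-2)(n-1)/c}.$$

At most $N_L$ excursions start in each stage, and the bound is summable in $j$. Started at $N$ in a sufficiently late stage, CSA therefore stays positive forever with probability at least $3/4$. Started at $-N$, it stays negative with the same probability. The two laws remain at total variation distance at least $1/2$, which rules out weak, and hence strong, ergodicity. ∎

The separation from static penalties does not need a search space of large diameter. We transfer it to binary variables by the short-ridge construction of Jansen and Wegener [7].

**Corollary 3.** *Fix $\gamma$ and $T_{\max}$. For large $n$, there is a problem on $\{0,1\}^n$ with one constraint, single-flip neighborhoods and integer data of size $O(n^2)$ on which, from a uniformly random starting point:*

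*(a) CSA with uniform generation satisfies $P(\tau\le t)\le Cte^{-\theta n}$ for all $t\geq1$ and all schedules in $(0,T_{\max}]$, with $C,\theta>0$ independent of $n$;*

*(b) a static penalty at any fixed temperature has $E\tau=O(n^3)$.*

*Proof.* Let $N=\lfloor n/2\rfloor$. For $0\le i\le N$, give the point $z_i=1^{N-i}0^{n-N+i}$ the data of $i$ in $Q_N(w^3)$. These points form an induced path, the *ridge*. Give every other point $h=0$ and $f=n(1+|x|)$, where $|x|$ is its Hamming weight.

(a) Until it first tries a ridge point, the search agrees with annealing on the symmetric function $n(1+|x|)$. In that process the starting point and each trial point are uniform given their weight. Since $\binom nj\ge2^{N/2}$ for $N/2\le j\le N$, the probability of first entering the ridge by time $t$ at an index $i\le N/2$ is at most $(t+1)2^{-N/2}$.

An iteration leaves the ridge with probability at most $e^{-(n-3\gamma)/T_{\max}}$. Apart from such exits, the search on the ridge is covered by Theorem 3, with $p=q=1/4$ and state-dependent factors. Applying (1) from an index $i>N/2$ proves (a).

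(b) Consider the function equal to $|x|$ off the ridge and to $0$ on it. Off the ridge its drift is at most $-1/n+e^{-n/T}$, so the ridge is reached in expected time $O(n^2)$. By Theorem 2(a) with $p=1/n$, the walk confined to the ridge reaches $z_0$ in expected time $O(n^3)$. An exit within $O(n^3)$ iterations has probability $o(1)$. From every start, the search thus succeeds within $O(n^3)$ iterations with probability at least $1/2$, which proves (b). ∎

## 6 Conclusions

We have proved three limits on annealing with bounded Lagrange multipliers.

1. No responsive rule has a subexponential worst-case guarantee in $|X|$ on line problems, under schedules in a fixed compact range of positive temperatures. Additional memory does not change this.
2. At a fixed temperature, among Markov rules with irreducible or frozen updates, a polynomial guarantee on line problems with bounded data holds exactly for the rules of tempering form.
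3. CSA with unit multiplier steps can need exponential time under every schedule with bounded initial temperature. Its cooling constant cannot be reduced by a factor of more than six, even on problems without deep local minima.

These are worst-case results, and they do not conflict with the benchmark results of [14]. They do not cover unbounded multipliers, reheating, or the long Cauchy moves used in those experiments.
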